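\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remarks}[Theorem]{Remarks}
\newtheorem{example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[Convergence of differences of coupled Gaussian series]
{Convergence of differences of coupled Gaussian series and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Almost sure convergence; coupling; Gaussian series; Kakutani's
dichotomy; increment condition; strong approximation}

\begin{abstract}
Let $g,g'$ be two copies of a centered Gaussian sequence whose covariance
matrix is bounded and boundedly invertible, and let $a_k,b_k\ge0$. We ask when
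$g$ and $g'$ can be coupled so that $\sum(a_kg_k-b_kg'_k)$ converges almost
surely. With $t_k=(a_k-b_k)/\max(a_k,b_k)$, we prove that the fourth power
condition $\sum t_k^2\min(1,(a_k-b_k)^2)<\infty$ is sufficient. It is also
necessary when $(t_k)$ has finite $2$-variation, for instance when $b_k/a_k$ is
monotone. For i.i.d.\ sequences we characterize the weights for which some
coupling satisfies a summable exponential Orlicz increment condition with some
exponent and, when $b_k/a_k$ is monotone, those for which some coupling
converges in norm. For i.i.d.\ sequences with $a_k=1$ and $b_k=1+k^{-\beta}$,
almost sure convergence is attainable exactly when $\beta>1/4$, and norm
convergence exactly when $\beta>1/2$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\tilde a=\{a_k,\ k\ge1\}$ and $\tilde b=\{b_k,\ k\ge1\}$ be nonnegative
weights, and let $g=\{g_k,\ k\ge1\}$ and $g'=\{g'_k,\ k\ge1\}$ be centered
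Gaussian sequences with the same law. A \emph{coupling} is any joint law of $g$
and $g'$ with these marginals. We study the series
$\mathcal R=\{R_n,\ n\ge0\}$ given by
\[
R_n=\sum_{k=1}^n\,(a_kg_k-b_kg'_k).
\]
Boukhari and Malti \cite[Theorem 4.11]{bm} used such series to illustrate their
convergence theorem for exponential Orlicz increments (they write a plus sign,
which amounts to replacing $g'$ by $-g'$). For stationary sequences with
summable covariances, they showed that $\mathcal R$ converges in norm and almost
surely under \emph{every} coupling as soon as $\tilde a,\tilde b\in\ell^2$. They
stress that $R_n$ need not be Gaussian. This suggests the opposite question:
\emph{for which weights does $\mathcal R$ converge under some coupling?} In
other words, when can two divergent Gaussian series be made to cancel?

Measure the absolute and the relative mismatch of the weights by
\[
\delta_k=|a_k-b_k|,\qquad t_k=\frac{a_k-b_k}{\max(a_k,b_k)}\in[-1,1]
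\qquad(0/0=0).
\]
For i.i.d.\ sequences, two classical arguments apply. If
$\sum\delta_k^2<\infty$, one takes $g'=g$. If $\sum t_k^2<\infty$, Kakutani's
theorem \cite{kak} and Goldstein's coupling theorem \cite{gold} give a coupling
with $a_kg_k=b_kg'_k$ for all large $k$. Together they yield the sufficient
condition $\sum\min(t_k^2,\delta_k^2)<\infty$. We show that the minimum can be
replaced by a product:
\begin{equation}\label{Q}
Q:=\sum_{k\ge1}t_k^2\,\min(1,\delta_k^2)<\infty .
\end{equation}
This condition is exact when $(t_k)$ has finite $2$-variation.

The problem belongs to strong approximation, where one usually compares two sums
with the same variances and different laws, as in Koml\'os, Major and Tusn\'ady
\cite{kmt} and Sakhanenko \cite{sak}. Lower bounds in that theory go back to
B\'artfai \cite{bar}, who recovered a law from perturbed partial sums. Jaffe
\cite{jaf} studied the abstract duality for couplings carried by an equivalence
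relation, and Pydi and Jog \cite{pj} studied how to keep two real Gaussian
variables within a given distance with the largest probability. The work closest
to our method is that of Lifshits and Setterqvist \cite{ls}. They proved that
following a Wiener path within distance $\epsilon$ costs an energy of order
$\epsilon^{-2}$ per unit of time. We have not found condition \eqref{Q} in the
literature.

In section 2 we prove that \eqref{Q} is sufficient whenever the covariance matrix
of $g$ is bounded and boundedly invertible. We write $g$ as the sum of two
independent halves, and absorb the error made by changing the weights of one half
into a Cameron--Martin shift of the other. The fourth power is the energy of
this shift.

Section 3 contains the converse for the same class of sequences. If $Q=\infty$
and $(t_k)$ has finite $2$-variation, then $\mathcal R$ is almost surely
unbounded under every coupling. For arbitrary weights, \eqref{Q} holds if and
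only if every rearrangement of $\mathcal R$ admits an almost surely convergent
coupling.

In section 4 the sequences are i.i.d. We determine, for arbitrary weights, when
some coupling satisfies the hypotheses of the convergence theorem of \cite{bm}.
This also shows that the $2$-variation in section 3 cannot be replaced by a
$p$-variation with $p>2$. For monotone $b_k/a_k$ we then characterize norm
convergence. Section 5 gives an integral test for the growth of $R_n$, examples,
and an extension to independent subgaussian variables with weights in some
$\ell^p$.

\section{Convergence of coupled series under a fourth power condition}

Put $\varphi(x)=\exp(x^2)-1$ and
$\|X\|_\varphi=\inf\{c>0:\ \E\varphi(|X|/c)\le1\}$. We have
$\|X\|_2\le\|X\|_\varphi$, and $\|X\|_\varphi=\sqrt{8/3}\,\|X\|_2$ when $X$ is
centered Gaussian. For a sequence $\{S_n,\ n\ge0\}$ with $S_0=0$, numbers
$u_k\ge0$ and $\alpha>0$, the increment condition of \cite{bm} reads
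\begin{equation}\label{incr}
\|S_m-S_n\|_\varphi\le\Bigl(\sum_{k=n+1}^mu_k\Bigr)^\alpha,\qquad 0\le n<m .
\end{equation}
We use two known results. The first follows from Dudley's entropy bound.

\begin{Theorem}[{\cite[Theorem 2.3]{bm}}]\label{BM}
Under \eqref{incr}, there is a constant $K(\alpha)$ depending only on $\alpha$
such that, for every $m$,
\[
\Bigl\|\max_{0\le i<j\le m}|S_j-S_i|\Bigr\|_\varphi
\le K(\alpha)\Bigl(\sum_{k=1}^mu_k\Bigr)^\alpha .
\]
If also $\sum u_k<\infty$, then $S_n$ converges in $L^\varphi$ and almost surely.
\end{Theorem}

\begin{Theorem}[{Goldstein \cite{gold}, see also \cite[Chapter 4]{tho}}]
\label{Gold}
If two probability measures on $\mathbb R^{\mathbb N}$ agree on the tail
$\sigma$-algebra, then they are the laws of two random sequences $x,y$ such that,
almost surely, $x_k=y_k$ for all large $k$.
\end{Theorem}

\begin{Definition}
A centered Gaussian sequence $g$ is a Gaussian Riesz sequence if there are
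$0<\lambda\le\Lambda<\infty$ such that, for all finitely supported real $(c_k)$,
\begin{equation}\label{riesz}
\lambda\Bigl(\sum c_k^2\Bigr)^{1/2}\le\Bigl\|\sum c_kg_k\Bigr\|_2
\le\Lambda\Bigl(\sum c_k^2\Bigr)^{1/2}.
\end{equation}
\end{Definition}

Independent $\mathcal N(0,1)$ variables form such a sequence. So does a
stationary sequence with summable covariances (a finite decoupling coefficient,
in the language of \cite{bm}) whose continuous spectral density has no zero.

By \eqref{riesz}, the Cameron--Martin space of $g$ is $\ell^2$ with an equivalent
norm. This has two standard consequences \cite[Sections 2.4 and 2.5]{bog}. First,
$g+\eta$ and $g$ have equivalent laws for every $\eta\in\ell^2$. Second, a Borel
set which is invariant under all finitely supported translations has probability
$0$ or $1$, because these translations are dense in the Cameron--Martin space.
In particular $g$ has a trivial tail $\sigma$-algebra. The same holds for a pair
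of independent Gaussian Riesz sequences, since interlacing them gives another
one.

The next lemma is a weighted form of the upper energy bound of \cite{ls}. It
needs neither independence nor Gaussianity.

\begin{Lemma}\label{string}
Let $S_n=\sum_{k\le n}e_k$ satisfy \eqref{incr} with $\alpha=1/2$ and $u_k>0$.
Let $s_k>0$ satisfy $\sum u_k^2/s_k^2<\infty$. Then there is a random sequence
$\eta$, measurable with respect to $(e_k)$, such that almost surely
$\eta\in\ell^2$ and $\sum(e_k-s_k\eta_k)$ converges.
\end{Lemma}

\begin{proof}
If $\sum u_k<\infty$, take $\eta=0$ and use Theorem \ref{BM}. Otherwise put
$U_n=\sum_{k\le n}u_k$, and let $W$ be the function on $[0,\infty)$ which equals
$S_n$ at $U_n$ and is affine between these points. Splitting an increment into at
most three parts gives $\|W(y)-W(x)\|_\varphi\le3|y-x|^{1/2}$. The extrema of $W$
on a compact interval $J$ are attained at endpoints of $J$ or at points $U_n$.
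Theorem \ref{BM}, applied to these finitely many values, and Markov's inequality
give an absolute constant $C$ such that
\begin{equation}\label{osc}
P\bigl(\operatorname{osc}_JW>\epsilon\bigr)
\le2\exp\bigl(-\epsilon^2/(C|J|)\bigr),\qquad\epsilon>0 .
\end{equation}

Suppose that $|J|=\epsilon^2$. Let $\nu$ be the least $l\ge0$ such that $W$ has
oscillation at most $\epsilon$ on each of the $2^l$ equal subintervals of $J$. By
\eqref{osc}, $P(\nu>l)\le2^{l+1}\exp(-2^l/C)$, so $\E4^\nu\le C'$ with $C'$
absolute. The linear interpolation $h$ of $W$ at the endpoints of the $2^\nu$
subintervals agrees with $W$ at both ends of $J$, and on $J$ it satisfies
\begin{equation}\label{local}
|W-h|\le\epsilon,\qquad |h'|\le2^\nu/\epsilon\quad\text{a.e.}
\end{equation}

Let $w=u_k/s_k^2$ on $[U_{k-1},U_k)$, so that
$\int_0^\infty w=\sum u_k^2/s_k^2<\infty$. Choose integers $0=T_0<T_1<\cdots$
with $\int_{T_m}^\infty w\le8^{-m}$ for $m\ge1$. Cut $[T_m,T_{m+1}]$ into
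intervals of length $4^{-m}$, and define $h$ on each of them as above with
$\epsilon=2^{-m}$. Then $h$ is continuous and piecewise affine, $h(0)=0$, and
$W-h$ tends to $0$ at infinity. Moreover, by \eqref{local},
\[
\E\int_0^\infty w\,(h')^2\le C'\sum_{m\ge0}4^m\int_{T_m}^{T_{m+1}}w<\infty .
\]
Put $\eta_k=(h(U_k)-h(U_{k-1}))/s_k$. The Cauchy--Schwarz inequality gives
$\eta_k^2\le\int_{U_{k-1}}^{U_k}w\,(h')^2$, so $\eta\in\ell^2$ almost surely.
Finally, $\sum_{k\le n}(e_k-s_k\eta_k)=W(U_n)-h(U_n)\to0$.
\end{proof}

\begin{Theorem}\label{suff}
Let $g$ be a Gaussian Riesz sequence. If $Q<\infty$, there is a coupling under
which $\mathcal R$ converges almost surely.
\end{Theorem}

\begin{proof}
For random sequences $x,y$, write $x\sim y$ if their laws can be coupled so that
$\sum(x_k-y_k)$ converges almost surely. Two couplings can be glued along a
common marginal by means of regular conditional distributions, so $\sim$ is an
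equivalence relation on laws. In the same way, any coupling of
$\tilde ag=(a_kg_k)$ and $\tilde bg'$ extends to a coupling of $g$ and $g'$. It
is therefore enough to prove that $\tilde ag\sim\tilde bg$.

Let $D=\{k:\ |t_k|>1/2\}$. Then $\sum_D\min(1,\delta_k^2)\le4Q$, hence
$\sum_D\delta_k^2<\infty$. By \eqref{riesz} and Theorem \ref{BM}, the series
$\sum_D(a_k-b_k)g_k$ converges almost surely. We may thus replace $b_k$ by $a_k$
on $D$, and assume that $|t_k|\le1/2$ for all $k$.

Let $\xi,\zeta$ be independent copies of $g/\sqrt2$, and let $\tilde s$ be either
$\tilde a$ or $\tilde b$. We claim that
\begin{equation}\label{half}
\tilde s\xi+\tilde a\zeta\ \sim\ \tilde s\xi+\tilde b\zeta .
\end{equation}
Put $e_k=(a_k-b_k)\zeta_k$. Whenever $\delta_k>0$ we have $s_k>0$ and
$\delta_k/s_k\le2|t_k|$. Define a sequence $\eta$, depending only on $\zeta$, as
follows.
\begin{itemize}
\item If $\delta_k=0$, let $\eta_k=0$.
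\item If $\delta_k>1$, let $\eta_k=e_k/s_k$. The sum of $\E\eta_k^2$ over these
indices is at most $2\Lambda^2Q$.
\item Along the indices with $0<\delta_k\le1$, the partial sums of $(e_k)$
satisfy \eqref{incr} with $\alpha=1/2$ and $u_k=\frac43\Lambda^2\delta_k^2$, and
$\sum\delta_k^4/s_k^2\le4Q$. Take $\eta_k$ from Lemma \ref{string}, or
$\eta_k=0$ if there are finitely many such indices.
\end{itemize}
Almost surely $\eta\in\ell^2$ and $\sum(e_k-s_k\eta_k)$ converges. Consequently
\[
\tilde s\xi+\tilde a\zeta=\tilde s\xi+\tilde b\zeta+e\ \sim\
\tilde s(\xi+\eta)+\tilde b\zeta .
\]
Given $\zeta$, the sequence $\eta$ is a fixed element of the Cameron--Martin
space of $\xi$. Hence $(\xi+\eta,\zeta)$ and $(\xi,\zeta)$ have equivalent laws,
and so do $\tilde s(\xi+\eta)+\tilde b\zeta$ and $\tilde s\xi+\tilde b\zeta$. The
law of the last sequence is trivial on the tail $\sigma$-algebra, so these two
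laws agree there. Theorem \ref{Gold} now gives \eqref{half}.

Using \eqref{half} first with $\tilde s=\tilde a$ and then with
$\tilde s=\tilde b$, we obtain
\[
\tilde ag\overset{d}{=}\tilde a\xi+\tilde a\zeta\ \sim\
\tilde a\xi+\tilde b\zeta\overset{d}{=}\tilde b\xi+\tilde a\zeta\ \sim\
\tilde b\xi+\tilde b\zeta\overset{d}{=}\tilde bg .\qedhere
\]
\end{proof}

\section{Divergence of coupled series}

In this section $g$ is a Gaussian Riesz sequence and
$\theta=\lambda/(2\Lambda)\le1/2$. For a finite set $I$ of indices we write
\[
X(I)=\sum_{k\in I}a_kg_k,\qquad Y(I)=\sum_{k\in I}b_kg'_k,\qquad
R(I)=X(I)-Y(I),
\]
and $A(I)=\sum_Ia_k^2$, $B(I)=\sum_Ib_k^2$. We separate the two series by a
statistic of their block sums which is stable under small errors.

\begin{Lemma}\label{test}
Let $I_1,I_2,\dots$ be disjoint finite sets with $\sigma_j=\|X(I_j)\|_2>0$.
Suppose that $\|Y(I_j)\|_2\le(1-r_j)\sigma_j$, where $0<r_j\le1$ and
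$\sum r_j^2=\infty$. Then, under every coupling,
\[
\limsup_{j\to\infty}\frac{|R(I_j)|}{r_j\sigma_j}\ge\sqrt{2/\pi}
\qquad\text{almost surely}.
\]
\end{Lemma}

\begin{proof}
Put
\[
M_N=\sum_{j\le N}r_j^2,\qquad F_N=\sum_{j\le N}\frac{r_j}{\sigma_j}|X(I_j)|,
\qquad F'_N=\sum_{j\le N}\frac{r_j}{\sigma_j}|Y(I_j)| .
\]
Then $\E F_N-\E F'_N\ge\sqrt{2/\pi}\,M_N$. By \eqref{riesz}, both $A(I_j)$ and
$B(I_j)$ are at most $\sigma_j^2/\lambda^2$. Since the $I_j$ are disjoint, $F_N$
and $F'_N$ are Lipschitz functions of $g$ and $g'$ respectively, with Euclidean
constant at most $\sqrt{M_N}/\lambda$. By the Gaussian Poincar\'e inequality,
each has variance at most $\Lambda^2M_N/\lambda^2$. Hence $(F_N-\E F_N)/M_N$ and
$(F'_N-\E F'_N)/M_N$ tend to $0$ in $L^2$, and almost surely along a common
subsequence. Therefore, almost surely,
\[
\sqrt{2/\pi}\le\limsup_N\frac{F_N-F'_N}{M_N}
\le\limsup_N\frac1{M_N}\sum_{j\le N}r_j^2\,\frac{|R(I_j)|}{r_j\sigma_j}
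\le\limsup_j\frac{|R(I_j)|}{r_j\sigma_j}.\qedhere
\]
\end{proof}

\begin{Proposition}\label{blocks}
Let $(C_i)$ be a finite or countable family of disjoint sets of indices. Let
$H_i>0$ and $0<|\rho_i|\le1$ be such that $|t_k-\rho_i|\le\theta|\rho_i|$ for
$k\in C_i$, and
\begin{equation}\label{div}
\sum_i\rho_i^2<\infty,\qquad
\sum_i\sum_{k\in C_i}t_k^2\min\bigl(1,\delta_k^2/H_i^2\bigr)=\infty .
\end{equation}
Then there are disjoint finite sets $I_1,I_2,\dots$, each made of consecutive
elements of some $C_{i(j)}$, such that under every coupling
\[
\limsup_{j\to\infty}|R(I_j)|/H_{i(j)}\ge\lambda/4\qquad\text{almost surely}.
\]
\end{Proposition}

\begin{proof}
Exchanging $\tilde a$ and $\tilde b$ changes the sign of $t_k$. We may therefore
discard some of the $C_i$ and assume that all $\rho_i$ are positive. For
$k\in C_i$ we then have $b_k=(1-t_k)a_k$ and
$\delta_k=t_ka_k\le\frac32\rho_ia_k$.

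Run through $C_i$ in increasing order, and close a block as soon as the sum of
$\delta_k^2$ over it reaches $H_i^2$. Let $N_i\le\infty$ be the number of closed
blocks. Each of them contributes at most $2$ to
$\sum_{C_i}\min(1,\delta_k^2/H_i^2)$, and the indices left over contribute at
most $1$. So the second sum in \eqref{div} is at most
$\frac94\sum_i\rho_i^2(2N_i+1)$, which forces $\sum_iN_i\rho_i^2=\infty$.

Let $I\subset C_i$ be a closed block, and put
$\sigma=\|X(I)\|_2\ge\lambda A(I)^{1/2}$. Since $g'$ has the law of $g$,
\[
\|Y(I)\|_2=\Bigl\|(1-\rho_i)X(I)+\sum_{k\in I}(\rho_i-t_k)a_kg_k\Bigr\|_2
\le(1-\rho_i)\sigma+\Lambda\theta\rho_iA(I)^{1/2}
\le\Bigl(1-\frac{\rho_i}2\Bigr)\sigma .
\]
Also $H_i\le\frac32\rho_iA(I)^{1/2}$, so that $\rho_i\sigma/2\ge\lambda H_i/3$.
Enumerate all closed blocks and apply Lemma \ref{test} with $r_j=\rho_{i(j)}/2$.
The result follows because $\frac13\sqrt{2/\pi}>\frac14$.
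\end{proof}

We say that $(t_k)$ has \emph{finite $p$-variation} if the sums
$\sum_i|t_{n_{i+1}}-t_{n_i}|^p$ are bounded over all increasing sequences
$(n_i)$. A monotone sequence $(t_k)$ has finite $2$-variation, and $(t_k)$ is
monotone when $b_k/a_k$ is.

\begin{Theorem}\label{nec}
Let $g$ be a Gaussian Riesz sequence and assume that $Q=\infty$.
\begin{enumerate}
\item If $(t_k)$ has finite $2$-variation, then $\sup_n|R_n|=\infty$ almost
surely under every coupling.
\item For arbitrary weights, there is a permutation of the indices such that the
rearranged series diverges almost surely under every coupling.
\end{enumerate}
\end{Theorem}

\begin{proof}
1. Let $n_1=1$, and let $n_{i+1}$ be the first $k>n_i$ with
$|t_k-t_{n_i}|>\theta|t_{n_i}|$. If there is no such $k$, put $n_{i+1}=\infty$
and stop. Let $C_i=[n_i,n_{i+1})$ and $\rho_i=t_{n_i}$. Then
\[
\sum_i\rho_i^2\le1+\theta^{-2}\sum_{i:\,n_{i+1}<\infty}(t_{n_{i+1}}-t_{n_i})^2
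<\infty .
\]
If $\rho_i=0$, then $t_k=0$ on $C_i$ and we discard $C_i$. For every integer
$L\ge1$ we have $\min(1,\delta_k^2/L^2)\ge L^{-2}\min(1,\delta_k^2)$, so
Proposition \ref{blocks} applies with $H_i=L$. The sets $I_j$ are intervals,
whence $2\sup_n|R_n|\ge\lambda L/4$ almost surely. Let $L\to\infty$.

2. Let $\rho$ run over the numbers $\pm(1+\theta)^{-i}$, $i\ge1$. The sets
$\{k:\ 1<t_k/\rho\le1+\theta\}$ partition $\{k:\ t_k\ne0\}$, and Proposition
\ref{blocks} applies to them with all $H_i=1$. Choose a permutation in which the
elements of each $I_j$ are listed consecutively. The rearranged series almost
surely violates Cauchy's criterion.
\end{proof}

Both $Q$ and \eqref{riesz} are invariant under permutations. Theorems \ref{suff}
and \ref{nec} therefore give the following.

\begin{Corollary}\label{iff}
Let $g$ be a Gaussian Riesz sequence. Then $Q<\infty$ if and only if, for every
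permutation of the indices, some coupling makes the rearranged series converge
almost surely. When $(t_k)$ has finite $2$-variation, the following are
equivalent:
\begin{enumerate}
\item $Q<\infty$;
\item under some coupling, $\mathcal R$ converges almost surely;
\item under some coupling, $\mathcal R$ is bounded with positive probability.
\end{enumerate}
\end{Corollary}

\section{Increment condition and norm convergence for coupled series}

In this section each of $g,g'$ is a sequence of independent $\mathcal N(0,1)$
variables. For a finite interval $I$ put
\[
\Delta(I)=\bigl|A(I)^{1/2}-B(I)^{1/2}\bigr| .
\]
The triangle inequality shows that, under every coupling,
\begin{equation}\label{marg}
\|R(I)\|_2\ge\Delta(I)\qquad\text{and}\qquad
\E|R(I)|\ge\sqrt{2/\pi}\,\Delta(I).
\end{equation}
Let $V_p$ be the supremum of $\sum_j\Delta(I_j)^p$ over all finite families of
disjoint finite intervals. The next theorem says that, up to an arbitrarily small
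loss in the exponent, \eqref{marg} is the only obstruction to the increment
condition. Its proof uses successive conditioning on block sums, an idea of
\cite{kmt}, along a tree adapted to $\Delta$.

\begin{Theorem}\label{var}
Let the weights be arbitrary.
\begin{enumerate}
\item If $\mathcal R$ satisfies \eqref{incr} with $\sum u_k<\infty$ under some
coupling, then $V_{1/\alpha}<\infty$.
\item If $p\ge1$, $V_p<\infty$ and $0<\alpha<1/p$, there is a jointly Gaussian
coupling under which $\mathcal R$ satisfies \eqref{incr} with exponent $\alpha$
and some summable $(u_k)$. Under this coupling $\mathcal R$ converges in
$L^\varphi$ and almost surely.
\end{enumerate}
\end{Theorem}

\begin{proof}
1. By \eqref{marg}, $\Delta(I)^{1/\alpha}\le\sum_Iu_k$ for every interval $I$.

2. Put $q=1/\alpha>p$. For a finite or infinite sequence $Z=(Z_n)$ in $L^2$,
consider the seminorm
\[
v_q(Z)=\sup_{n_0<n_1<\cdots}
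\Bigl(\sum_l\|Z_{n_{l+1}}-Z_{n_l}\|_2^q\Bigr)^{1/q}.
\]
We first work on $[1,N]$ and assume that all weights are positive. Let $\omega_n$
be the supremum defining $V_p$, restricted to intervals contained in $[1,n]$, and
let $\omega_0=0$. For $I=(m,n]$ put $\mu(I)=\omega_n-\omega_m$. Then $\mu$ is a
measure of mass $\omega_N$, and $\Delta(I)^p\le\mu(I)$.

\emph{The tree.} The root is $[1,N]$. In an interval $I$ with at least two
points, choose a point such that the parts of $I$ to its left and to its right
both have mass at most $\mu(I)/2$. The children of $I$ are this singleton and the
nonempty parts. Let $\mathcal G_j$ be the set of nodes of generation $j$ which
are not singletons. They are disjoint, and each has mass at most
$2^{-j}\omega_N$.

\emph{The coupling.} At the root, let $X([1,N])$ and $Y([1,N])$ be the
appropriate positive multiples of one standard Gaussian variable. Suppose that
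$X(I),Y(I)$ are defined and that $I$ has children $I_1,\dots,I_d$, $d\le3$.
Consider the unit vectors $x,y\in\mathbb R^d$ with coordinates
\[
x_i=\bigl(A(I_i)/A(I)\bigr)^{1/2},\qquad y_i=\bigl(B(I_i)/B(I)\bigr)^{1/2}.
\]
Let $O$ be the rotation in their plane which sends $x$ to $y$ (the identity if
$x=y$), so that $\|O-\mathrm{Id}\|=|x-y|$. Take a standard Gaussian vector $\xi$
of $x^\perp$, independent of all earlier variables, and set
\[
X(I_i)=x_i^2X(I)+A(I_i)^{1/2}\xi_i,\qquad
Y(I_i)=y_i^2Y(I)+B(I_i)^{1/2}(O\xi)_i .
\]
Since $O\xi$ is a standard Gaussian vector of $y^\perp$, these formulas give the
conditional laws of independent Gaussian variables given their sum. At the leaves
we thus obtain a jointly Gaussian coupling of $(a_kg_k)_{k\le N}$ and
$(b_kg'_k)_{k\le N}$.

\emph{The error.} We have $R(I_i)=x_i^2R(I)+\zeta(I_i)$, where
\[
\zeta(I_i)=(x_i^2-y_i^2)Y(I)+A(I_i)^{1/2}\xi_i-B(I_i)^{1/2}(O\xi)_i,
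\qquad\sum_i\zeta(I_i)=0 .
\]
Moreover
\[
B(I)^{1/2}|x-y|\le\Delta(I)+\bigl|A(I)^{1/2}x-B(I)^{1/2}y\bigr|
\le(1+\sqrt3)\,\mu(I)^{1/p},
\]
and therefore
\[
\|\zeta(I_i)\|_2\le3B(I)^{1/2}|x-y|+\Delta(I_i)\le10\,\mu(I)^{1/p}.
\]
The recursion can be written $R(I_i)/A(I_i)=R(I)/A(I)+\zeta(I_i)/A(I_i)$.
Iterating it and summing over the leaves $k\le n$, we get
\[
R_n=\frac{A([1,n])}{A([1,N])}\,R([1,N])+\sum_{j\ge0}\sum_{I\in\mathcal G_j}Z^I_n,
\qquad Z^I_n=\sum_i\frac{A(I_i\cap[1,n])}{A(I_i)}\,\zeta(I_i).
\]
The first term has $v_q$ at most $\omega_N^{1/p}$. Each $Z^I$ satisfies
$v_q(Z^I)\le30\,\mu(I)^{1/p}$, and $Z^I_n=0$ for $n\notin I$. So an increment of
$\sum_{\mathcal G_j}Z^I$ involves at most two nodes, and
\[
v_q\Bigl(\sum_{I\in\mathcal G_j}Z^I\Bigr)^q
\le2^{q-1}30^q\sum_{I\in\mathcal G_j}\mu(I)^{q/p}
\le60^q\,\omega_N^{q/p}\,2^{-j(q/p-1)} .
\]
Taking $q$-th roots and summing over $j$ gives
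$v_q((R_n)_{n\le N})\le C(p,q)\,\omega_N^{1/p}$.

\emph{Passage to the limit.} For general weights, apply this construction to
$a_k+\epsilon_N$ and $b_k+\epsilon_N$, $k\le N$. Here $\epsilon_N\downarrow0$ is
chosen so small that the corresponding $\omega_N$ is at most $V_p+1$. The
covariances $\E g_kg'_l$ lie in $[-1,1]$, so they all converge along a
subsequence of $N$. The limit defines a jointly Gaussian coupling with
$v_q(\mathcal R)<\infty$. Let $\Omega_n=v_q((R_l)_{l\le n})^q$. Then
$\|R_m-R_n\|_2^q\le\Omega_m-\Omega_n$ for $n<m$, and \eqref{incr} holds with the
summable sequence $u_k=(8/3)^{q/2}(\Omega_k-\Omega_{k-1})$. The last assertion
follows from Theorem \ref{BM}.
\end{proof}

\begin{example}\label{sharp}
The exponent $2$ in the first part of Theorem \ref{nec} cannot be increased.
Given $p>2$, choose $1/p<\beta<1/2$ and put $\gamma=1/2-\beta$,
$x_j=j^{\beta-\gamma}$ and $y_j=(1-j^{-\beta})x_j$. Let
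\[
\tilde a=(x_1,y_1,x_2,y_2,\dots),\qquad\tilde b=(y_1,x_1,y_2,x_2,\dots).
\]
On the $j$-th pair $|t_k|=j^{-\beta}$ and $\delta_k=j^{-\gamma}$. So
$Q=2\sum1/j=\infty$, while $(t_k)$ is in $\ell^p$ and has finite $p$-variation.
If $I=[m,n]$, complete pairs cancel in $A(I)-B(I)$, and hence
\[
\Delta(I)\le\frac{|a_m^2-b_m^2|+|a_n^2-b_n^2|}{A(I)^{1/2}+B(I)^{1/2}}
\le\delta_m+\delta_n .
\]
Thus $V_s<\infty$ for $s>1/\gamma$. By Theorem \ref{var}, $\mathcal R$ converges
almost surely under some coupling.
\end{example}

For monotone ratios, norm convergence has a simple criterion, quite different
from \eqref{Q}. Write $A_n=A([1,n])$ and $B_n=B([1,n])$. If $A_n$ is bounded,
\eqref{marg} shows that norm convergence is attainable exactly when $B_n$ is
bounded too. The remaining case is the following.

\begin{Theorem}\label{norm}
Assume that $a_k>0$, that $b_k/a_k$ is monotone and that $A_n\to\infty$. The
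following are equivalent:
\begin{enumerate}
\item $\mathcal R$ converges in $L^1$ under some coupling;
\item $\sqrt{A_n}-\sqrt{B_n}\to0$;
\item $\mathcal R$ converges in $L^\varphi$ under some jointly Gaussian coupling.
\end{enumerate}
\end{Theorem}

\begin{proof}
Clearly (3) implies (1). Assume (1) and let $\epsilon>0$. By \eqref{marg} there
is $m$ with $|\sqrt{A_n-A_m}-\sqrt{B_n-B_m}|\le\epsilon$ for all $n>m$. In
particular $B_n\to\infty$. Since $\sqrt{A_n}-\sqrt{A_n-A_m}\to0$, and likewise
for $B_n$, we get (2). For the same reason, (2) is preserved when finitely many
terms are removed.

Assume (2). Then $B_n/A_n\to1$, so the monotone sequence $b_k/a_k$ tends to $1$.
After removing finitely many terms and possibly exchanging $\tilde a$ and
$\tilde b$, we may assume that $0<b_k/a_k\uparrow1$. The sequence $r_n=B_n/A_n$
is then nondecreasing, and $r_n\le(b_n/a_n)^2\le1$. We couple the two series by
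Brownian time inversion. With independent $\mathcal N(0,1)$ variables $\xi_k$,
put
\[
X_n=A_n\sum_{k\ge n}\frac{a_{k+1}}{\sqrt{A_kA_{k+1}}}\,\xi_k,\qquad
Y_n=B_n\sum_{k\ge n}\frac{b_{k+1}}{\sqrt{B_kB_{k+1}}}\,\xi_k .
\]
As $a_{k+1}^2/(A_kA_{k+1})=1/A_k-1/A_{k+1}$, we have $\E X_mX_n=A_m$ for
$m\le n$, and similarly $\E Y_mY_n=B_m$. So this defines a jointly Gaussian
coupling with $R_n=X_n-Y_n$. For $k\ge n$, the ratio of the coefficients of
$\xi_k$ in $Y_n$ and in $X_n$ is
\[
r_n\,\frac{b_{k+1}/a_{k+1}}{\sqrt{r_kr_{k+1}}}\in[r_n,1].
\]
Hence $\|R_n\|_2\le(1-r_n)\sqrt{A_n}\le2(\sqrt{A_n}-\sqrt{B_n})\to0$, which
gives (3).
\end{proof}

\begin{remarks}
\begin{enumerate}
\item We do not know whether the second part of Theorem \ref{var} always holds at
the endpoint $\alpha=1/p$.
\item When $(t_k)$ has infinite $2$-variation and the order of summation is
fixed, Theorems \ref{suff} and \ref{var} give sufficient conditions for an almost
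surely convergent coupling, and Lemma \ref{test} gives a necessary one. We do not
have an exact criterion in that case.
\end{enumerate}
\end{remarks}

\section{Growth rates and weighted series of subgaussian random variables}

When $\mathcal R$ cannot converge, the same arguments determine how slowly it can
grow.

\begin{Corollary}\label{rate}
Let $g$ be a Gaussian Riesz sequence, let $1\le\epsilon_n\uparrow\infty$, and put
\[
Q_\epsilon=\sum_{k\ge1}t_k^2\min\bigl(1,\delta_k^2/\epsilon_k^2\bigr).
\]
\begin{enumerate}
\item If $Q_\epsilon<\infty$, then $R_n/\epsilon_n\to0$ almost surely under some
coupling.
\item Suppose that $(t_k)$ has finite $2$-variation and that
$t_k=O(\epsilon_k^{-c})$ for some $c>0$. If $Q_\epsilon=\infty$, then
$\sup_n|R_n|/\epsilon_n=\infty$ almost surely under every coupling.
\end{enumerate}
\end{Corollary}

\begin{proof}
1. Apply Theorem \ref{suff} to the weights $a_k/\epsilon_k$ and $b_k/\epsilon_k$,
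and use Kronecker's lemma.

2. Take the intervals $C_i$ from the proof of the first part of Theorem
\ref{nec}. Cut them further just before each index
$m_l=\min\{k:\ \epsilon_k\ge2^l\}$, $l\ge1$, and give each piece the number
$\rho_i$ of the interval it comes from. A piece starting at $m_l$ has
$|\rho_i|\le2|t_{m_l}|=O(2^{-cl})$, so these numbers remain square summable. On a
piece $C$ we have $\epsilon_{\min C}\le\epsilon_k\le2\epsilon_{\min C}$. For any
integer $L\ge1$, Proposition \ref{blocks} thus applies with the threshold
$L\epsilon_{\min C}$ on $C$. For an interval $I\subset C$ we have
$|R(I)|\le4\epsilon_{\min C}\sup_n(|R_n|/\epsilon_n)$. Hence
$\sup_n|R_n|/\epsilon_n\ge\lambda L/16$ almost surely, for every $L$.
\end{proof}

\begin{example}
Let the $g_k$ be independent $\mathcal N(0,1)$ variables, $a_k=1$ and
$b_k=1+k^{-\beta}$ with $\beta>0$. Then $(t_k)$ is monotone and
$|t_k|\asymp\delta_k=k^{-\beta}$. Also
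$\sqrt{B_n}-\sqrt{A_n}\asymp n^{-1/2}\sum_{k\le n}k^{-\beta}$.
\begin{enumerate}
\item By Theorem \ref{norm}, convergence in $L^1$ or in $L^\varphi$ is attainable
if and only if $\beta>1/2$.
\item By Corollary \ref{iff}, almost sure convergence is attainable if and only
if $\beta>1/4$. For $1/4<\beta\le1/2$ the two random walks have mutually singular
laws, by Kakutani's theorem. No jointly Gaussian coupling works in this range,
since an almost surely convergent Gaussian sequence converges in $L^2$.
\item Let $\beta\le1/4$ and $\kappa>0$. By Corollary \ref{rate}, some coupling
gives
\[
R_n=O\bigl(n^{1/2-2\beta}\ln^\kappa n\bigr)\qquad\text{almost surely}
\]
if and only if $\kappa>1/2$. In contrast, \eqref{marg} shows that $\E|R_n|$ is at
least of order $n^{1/2-\beta}$ under every coupling.
\end{enumerate}
\end{example}

Our last result removes Gaussianity for weights in some $\ell^p$. We use the
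following theorem of Sakhanenko \cite{sak}. Let $p>2$, and let $Z_1,\dots,Z_n$ be
independent centered variables in $L^p$. They can be realized together with
independent centered Gaussian variables $G_1,\dots,G_n$ of the same variances, in
such a way that
\begin{equation}\label{sak}
\E\max_{m\le n}\Bigl|\sum_{k\le m}(Z_k-G_k)\Bigr|^p\le C(p)\sum_{k\le n}\E|Z_k|^p .
\end{equation}

\begin{Corollary}\label{sub}
Let each of $\mathcal X=\{X_k,\ k\ge1\}$ and $\mathcal X'=\{X'_k,\ k\ge1\}$ be a
sequence of independent centered variables of variance one, bounded in
$L^\varphi$. Let $\tilde a,\tilde b\in\ell^p$ for some $p<\infty$. If
\begin{equation}\label{four}
\sum_{k\ge1}\frac{(a_k-b_k)^4}{a_k^2+b_k^2}<\infty,
\end{equation}
then $\mathcal X$ and $\mathcal X'$ can be coupled so that
$\sum(a_kX_k-b_kX'_k)$ converges almost surely. If \eqref{four} fails and $(t_k)$
has finite $2$-variation, the partial sums of this series are almost surely
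unbounded under every coupling.
\end{Corollary}

\begin{proof}
Since $\delta_k\to0$, \eqref{four} is equivalent to $Q<\infty$. We may assume
$p>2$. Cut the indices into consecutive finite intervals $J_0,J_1,\dots$ with
$\sum_{J_m}a_k^p\le2^{-mp}$ for $m\ge1$. Apply \eqref{sak} to $Z_k=a_kX_k$,
independently on each $J_m$. The maximal errors on these intervals have summable
$L^p$-norms. We thus obtain a coupling of $\mathcal X$ with an i.i.d.\ standard
Gaussian sequence $g$ such that $\sum a_k(X_k-g_k)$ converges almost surely.
Couple $\mathcal X'$ with $g'$ in the same way, using the weights $\tilde b$.

By gluing, any coupling of $(g,g')$ gives a coupling of
$(\mathcal X,\mathcal X')$, and conversely, in such a way that the two difference
series differ by an almost surely convergent series. Theorems \ref{suff} and
\ref{nec} complete the proof.
\end{proof}

For instance, let $\beta,\gamma>0$. The two Rademacher series with weights
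$k^{-\gamma}$ and $k^{-\gamma}(1+k^{-\beta})$ can be coupled with an almost
surely convergent difference if and only if $2\gamma+4\beta>1$. Using the same
signs in both series requires $2\gamma+2\beta>1$.

\begin{thebibliography}{99}

\bibitem{bar} P. B\'artfai, \emph{Die Bestimmung der zu einem wiederkehrenden
Prozess geh\"orenden Verteilungsfunktion aus den mit Fehlern behafteten Daten
einer einzigen Realisation}, Studia Sci. Math. Hungar. \textbf{1} (1966),
161--168.

\bibitem{bog} V. I. Bogachev, \emph{Gaussian Measures}, American Mathematical
Society, 1998.

\bibitem{bm} F. Boukhari and D. Malti, \emph{Convergence of series of strongly
integrable random variables and applications}, arXiv preprint, 2017.

\bibitem{gold} S. Goldstein, \emph{Maximal coupling}, Z. Wahrsch. Verw. Gebiete
\textbf{46} (1979), 193--204.

\bibitem{jaf} A. Q. Jaffe, \emph{A strong duality principle for equivalence
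couplings and total variation}, arXiv:2207.14239.

\bibitem{kak} S. Kakutani, \emph{On equivalence of infinite product measures},
Ann. of Math. \textbf{49} (1948), 214--224.

\bibitem{kmt} J. Koml\'os, P. Major and G. Tusn\'ady, \emph{An approximation of
partial sums of independent RV's, and the sample DF. I}, Z. Wahrsch. Verw.
Gebiete \textbf{32} (1975), 111--131.

\bibitem{ls} M. Lifshits and E. Setterqvist, \emph{Energy of taut strings
accompanying Wiener process}, Stochastic Process. Appl. \textbf{125} (2015),
401--427; arXiv:1405.1651.

\bibitem{pj} M. S. Pydi and V. Jog, \emph{Adversarial risk via optimal transport
and optimal couplings}, arXiv:1912.02794.

\bibitem{sak} A. I. Sakhanenko, \emph{Estimates in the invariance principle},
Trudy Inst. Mat. (Novosibirsk) \textbf{5} (1985), 27--44 (in Russian).

\bibitem{tho} H. Thorisson, \emph{Coupling, Stationarity, and Regeneration},
Springer, 2000.

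\end{thebibliography}

\end{document}
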